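# A Short Proof of the Error Bounds for Optimal Weighted Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the error bounds for the optimal weighted average (OWA), a two-round estimator for $m$ machines holding $n$ data points each. OWA optimizes over a subspace that contains the plain average, so we compare it with that point. One convexity step then gives both the mean squared error and the tail bound, without order statistics, tail integration, or a union bound. The resulting bounds are sharper than the original ones. They give mean squared error $O(1/mn)$ when the second round uses enough data, and we show that this qualification is necessary.

## 1. INTRODUCTION

When a dataset is spread over many machines, a cheap way to learn from it is to fit one model per machine and merge the results. The manuscript *Optimal Distributed Learning with Two Rounds of Communication* (Anonymous, n.d.), which we call *the source*, merges by minimizing the loss over the span of the local models. Its main result is that this estimator, OWA, matches the error rate of a single machine holding all the data.

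The *original proof* compares OWA with the best local model. It imports a tail inequality for quadratic forms, applies it to a minimum of $m$ errors, and integrates the resulting tail. That integration contains an error, and the tail being integrated is too weak to give the claimed rate.

The *proof given here* compares OWA with the average of the local models. The factor $1/m$ is then just the variance of a mean. Apart from one Gaussian integral, which we carry out, the argument uses only the triangle inequality and convexity.

The source's statements need two clarifications. First, it uses two inequivalent definitions of "sub-Gaussian." Our main proof uses the standard one, and we prove the source's bounds under the other as well. Second, its abstract announces the rate $O(1/mn)$ with no condition on the size of the second-round sample. That unqualified claim is false. Its numbered results on OWA are true, and we prove them at full strength.

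Section 2 recalls the algorithm. Section 3 states the bounds to be proved and credits earlier ideas. Section 4 contains the proofs. Section 5 gives examples showing the limits of the result.

## 2. THE OWA ALGORITHM

This section fixes notation and recalls the two estimators defined in the source.

### 2.1. Problem Setting

A sample $Z$ of $mn$ i.i.d. pairs $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ is split into blocks $Z_1,\dots,Z_m$ of size $n$. For $S\subseteq Z$, let

$$\mathcal L_S(\theta)=\sum_{(\mathbf x,y)\in S}\ell(y,\mathbf x^{\mathsf T}\theta)+\lambda r(\theta),\qquad \mathcal L=\mathcal L_Z .$$

Neither the loss $\ell$ nor the regularizer $r$ need be convex. Machine $i$ computes a minimizer $\hat\theta_i$ of $\mathcal L_{Z_i}$. We assume that all minimizers exist and that the machines select them by a common measurable rule, so the $\hat\theta_i$ are i.i.d. Their average is $\hat\theta^{ave}=\frac1m\sum_i\hat\theta_i$, and the target is a fixed vector $\theta^*$.

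### 2.2. The Two Variants

Let $\hat\Theta=\operatorname{span}\{\hat\theta_1,\dots,\hat\theta_m\}$, and let $Z^{owa}$ consist of $n^{owa}$ random points from each block. The estimators are

$$\hat\theta^{full}\in\arg\min_{\theta\in\hat\Theta}\mathcal L(\theta),\qquad \hat\theta^{owa}\in\arg\min_{\theta\in\hat\Theta}\mathcal L_{Z^{owa}}(\theta).$$

The first is an idealization, and the second is the algorithm's output. (The source prints $\arg\max$, but its proofs minimize.)

## 3. RELATED WORK

We discuss other merging rules first, and then the bounds for OWA and the ideas used to prove them.

### 3.1. Alternative estimators

Zhang et al. (2012) bound the mean squared error (MSE) of $\hat\theta^{ave}$ by $O(1/mn+1/n^2)$ under smoothness and convexity assumptions. The second term comes from local bias. Tepavčević et al. (2026) study when extra data on the server lets a fixed weighting overcome that bias. OWA instead learns its weights from data. It also appears in Izbicki and Shelton (2019), and Lu et al. (2024) refine it for sparse classification. Our numbering and comparisons refer to the source; we have not checked the proofs in the 2019 version.

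### 3.2. Performance bounds

Let $\mathcal I$ be the positive definite Fisher information, $\sigma^2$ the variance proxy, and $\kappa=q_{hi}/q_{lo}$ the ratio in the Hessian Condition of Section 4.4. Put

$$V=\sigma^2\mathcal I^{-1},\qquad v_t=\operatorname{tr}V+2\sqrt{t\operatorname{tr}(V^2)}+2t\|V\| .$$

The source suppresses $\sigma$ in its results on OWA, and our $v_t$ is its $v_t$ when $\sigma=1$. Its Theorem 4, Corollary 1, and Theorem 5 assert, respectively, that for all $t>0$,

$$\Pr\left[\|\hat\theta^{full}-\theta^*\|>\sqrt{\frac{\kappa v_{t/m}}{n}}\right]\le e^{-t},\tag{1}$$

$$\mathbb E\|\hat\theta^{full}-\theta^*\|=O\left(\sqrt{\frac{\kappa\operatorname{tr}V}{mn}}\right),\tag{2}$$

$$\Pr\left[\|\hat\theta^{owa}-\theta^*\|>\sqrt{\frac{v_t}{mn^{owa}}}+\sqrt{\frac{\kappa v_{t/m}}{n}}\right]\le e^{-t}.\tag{3}$$

Its proofs leave two gaps. It derives (2) by integrating (1), but $v_{t/m}\ge\operatorname{tr}V$, so (1) says nothing below the scale $\sqrt{\kappa\operatorname{tr}V/n}$. The missing factor $m$ enters without justification between its Equations 47 and 48. Also, its proof of (3) combines two events that each have probability up to $e^{-t}$, which gives only $2e^{-t}$.

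The ingredients of our proof are known:

- Lemma 1 is the Gaussian linearization of Hsu et al. (2012), with the logarithm estimate of Laurent and Massart (2000).
- The inequality chain behind (7) is from the source and is a form of Céa's lemma.
- The source notes that $\hat\theta^{ave}\in\hat\Theta$ but does not use this in its proofs. Showing that a set contains a good point by averaging random points is Maurey's method (Pisier, 1981).
- The use of convexity to combine dependent Chernoff bounds underlies the entropic value-at-risk of Ahmadi-Javid (2012). See also Louart and Tan (2026).

Our contribution is the shorter route through these ingredients.

## 4. ANALYSIS

Sections 4.1–4.4 give the complete main proof. Section 4.5 treats hypotheses that allow the local estimators to be biased.

### 4.1. The Sub-Gaussian Tail Condition

**Definition 1.** *A random vector $\Delta$ is* $V$-sub-Gaussian *if $\mathbb E\,e^{u^{\mathsf T}\Delta}\le e^{u^{\mathsf T}Vu/2}$ for all $u\in\mathbb R^d$.*

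Equivalently, $\mathcal I^{1/2}\Delta$ has variance proxy $\sigma^2$. This is the definition used in the source's appendix and in the theorem of Hsu et al. on which the source relies. It forces $\mathbb E\Delta=0$. The definition displayed in the source's Equation 13 is covered by Theorem 2 below.

**The Sub-Gaussian Tail (SGT) Condition.** *The first round satisfies the condition if each $\Delta_i=\sqrt n\,(\hat\theta_i-\theta^*)$ is $V$-sub-Gaussian. The second round satisfies it if*

$$\Delta^{owa}=\sqrt{mn^{owa}}\,(\hat\theta^{owa}-\hat\theta^{full})$$

*is $V$-sub-Gaussian.*

The second clause is the source's assumption on the weight vector, in the form in which its proof applies it. The Appendix gives a version stated for the weights themselves. We assume no independence between the two rounds.

### 4.2. Analyzing a single estimator

The following lemma is the only calculation we need.

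**Lemma 1.** *For each $t>0$ there is an $\eta>0$ such that every $V$-sub-Gaussian vector $\Delta$ satisfies*

$$\mathbb E\|\Delta\|^2\le\operatorname{tr}V\qquad\text{and}\qquad \mathbb E\,e^{\eta(\|\Delta\|^2-v_t)/2}\le e^{-t}.$$

*Proof.* Let $g$ be an independent standard Gaussian vector, and let $0<\eta<1/\|V\|$. Then

$$\begin{aligned}\mathbb E\,e^{\eta\|\Delta\|^2/2}=\mathbb E\,e^{\sqrt\eta\,g^{\mathsf T}\Delta}&\le\mathbb E\,e^{\eta g^{\mathsf T}Vg/2}=\det(I-\eta V)^{-1/2}\\&\le\exp\left(\frac\eta2\left[\operatorname{tr}V+\frac{\operatorname{tr}(V^2)}{2(1/\eta-\|V\|)}\right]\right).\end{aligned}\tag{4}$$

The last step applies $-\log(1-x)\le x+\frac{x^2}{2(1-x)}$ to the eigenvalues of $\eta V$. Jensen's inequality and $\eta\to0$ give the first claim. For the second, take $1/\eta=\|V\|+\frac12\sqrt{\operatorname{tr}(V^2)/t}$, which makes the bracket equal to $v_t-2t/\eta$. □

### 4.3. Analyzing the averaging estimator

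Let $\Delta^{ave}=\sqrt{mn}\,(\hat\theta^{ave}-\theta^*)=m^{-1/2}\sum_i\Delta_i$. If the first round satisfies the SGT Condition, then $\Delta^{ave}$ is $V$-sub-Gaussian, because independence gives

$$\mathbb E\,e^{u^{\mathsf T}\Delta^{ave}}=\prod_{i=1}^m\mathbb E\,e^{u^{\mathsf T}\Delta_i/\sqrt m}\le e^{u^{\mathsf T}Vu/2}.\tag{5}$$

### 4.4. Analyzing the OWA variants

The remaining hypothesis is the source's Equation 38, with its misprint $\mathcal L(\theta)$ corrected to $\mathcal L(\theta^*)$.

**The Hessian Condition.** *There are constants $0<q_{lo}\le q_{hi}$ such that, almost surely, every $\theta$ with $\|\theta-\theta^*\|\le\|\hat\theta^{full}-\theta^*\|$ satisfies*

$$q_{lo}\|\theta-\theta^*\|^2\le\mathcal L(\theta)-\mathcal L(\theta^*)\le q_{hi}\|\theta-\theta^*\|^2 .$$

**Theorem 1.** *Assume the Hessian Condition and the SGT Condition for both rounds. Let $a=1/\sqrt{mn^{owa}}$ and $b=\sqrt{\kappa/(mn)}$. Then for all $t>0$,*

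$$\mathbb E\|\hat\theta^{owa}-\theta^*\|^2\le(a+b)^2\operatorname{tr}V,\qquad \Pr\left[\|\hat\theta^{owa}-\theta^*\|>(a+b)\sqrt{v_t}\right]\le e^{-t}.\tag{6}$$

*The same bounds hold for $\hat\theta^{full}$ with $a=0$ and no assumption on the second round.*

*Proof.* Every $w\in\hat\Theta$ satisfies

$$\|\hat\theta^{full}-\theta^*\|\le\sqrt\kappa\,\|w-\theta^*\|.\tag{7}$$

If $w$ is farther from $\theta^*$ than $\hat\theta^{full}$ is, this holds because $\kappa\ge1$. Otherwise the Hessian Condition applies to both points, and

$$q_{lo}\|\hat\theta^{full}-\theta^*\|^2\le\mathcal L(\hat\theta^{full})-\mathcal L(\theta^*)\le\mathcal L(w)-\mathcal L(\theta^*)\le q_{hi}\|w-\theta^*\|^2 .$$

Take $w=\hat\theta^{ave}$. By the triangle inequality,

$$R:=\frac{\|\hat\theta^{owa}-\theta^*\|}{a+b}\le\frac{a}{a+b}\|\Delta^{owa}\|+\frac{b}{a+b}\|\Delta^{ave}\|.\tag{8}$$

Hence, for every convex increasing $\varphi$ on $[0,\infty)$,

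$$\mathbb E\varphi(R)\le\max\left\{\mathbb E\varphi(\|\Delta^{owa}\|),\ \mathbb E\varphi(\|\Delta^{ave}\|)\right\}.$$

Both vectors are $V$-sub-Gaussian, so Lemma 1 bounds the right side. The choice $\varphi(s)=s^2$ gives $\mathbb ER^2\le\operatorname{tr}V$. The choice $\varphi(s)=e^{\eta(s^2-v_t)/2}$ gives $\Pr[R^2>v_t]\le\mathbb E\varphi(R)\le e^{-t}$. For $\hat\theta^{full}$, omit the term containing $\Delta^{owa}$. □

**Corollary 1.** *Under the same hypotheses, the source's bounds (1), (2), and (3) hold, with constant $1$ in (2). If $n^{owa}\ge cn$ for a constant $c>0$, then*

$$\mathbb E\|\hat\theta^{owa}-\theta^*\|^2\le\left(c^{-1/2}+\sqrt\kappa\right)^2\frac{\operatorname{tr}V}{mn}.$$

*Proof.* Comparing term by term shows $v_t/m\le v_{t/m}$, which gives (1) and (3). Jensen's inequality gives (2). The last claim is (6) with $a\le1/\sqrt{cmn}$. □

The tail bound in (6) is sharper than (3), since the leading term $\operatorname{tr}V$ of $v_{t/m}$ is replaced by $\operatorname{tr}V/m$.

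### 4.5. Analyzing biased local estimators

The source's Equation 13 defines sub-Gaussianity differently, by

$$\Pr\left[\|\mathcal I^{1/2}\Delta\|\ge s\right]\le e^{-s^2/(2\sigma^2)}\quad\text{for all }s>0.\tag{9}$$

(It prints $\sigma$ in place of $1/\sigma$.) This definition permits bias, although it excludes every nondegenerate Gaussian in dimension $d\ge3$, as one sees by letting $s\to0$. Here the source's own comparison point, the best local model, is the right one, and Lemma 1 is not needed.

**Theorem 2.** *Replace Definition 1 by (9) in the hypotheses of Theorem 1. Then (1), (2), and (3) still hold, as do the MSE bounds of Theorem 1 with $2\|V\|$ in place of $\operatorname{tr}V$.*

*Proof.* Condition (9) implies $\Pr[\|\Delta\|^2\ge2\|V\|s]\le e^{-s}$. Let $w$ be the $\hat\theta_i$ nearest to $\theta^*$, and put $\Delta^{best}=\sqrt{mn}\,(w-\theta^*)$. By independence,

$$\Pr\left[\|\Delta^{best}\|^2\ge2\|V\|s\right]\le(e^{-s/m})^m=e^{-s}.$$

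So $\Delta^{best}$ and $\Delta^{owa}$ have second moments at most $2\|V\|\le2\operatorname{tr}V$. By (7), inequality (8) holds with $\Delta^{best}$ in place of $\Delta^{ave}$. This gives the MSE bounds and (2).

Since $v_t\ge2\|V\|(t+\frac12)$, we also have

$$\Pr\left[\|\Delta^{best}\|^2>mv_{t/m}\right]\le e^{-t-m/2},\qquad\Pr\left[\|\Delta^{owa}\|^2>v_t\right]\le e^{-t-1/2}.$$

The first inequality gives (1). For $m\ge2$ their sum gives (3), because $e^{-1}+e^{-1/2}<1$. For $m=1$, the point $\hat\theta^{full}$ minimizes $\mathcal L$ globally, so the Hessian Condition forces $\hat\theta^{full}=\theta^*$ and the second inequality suffices. □

This completes the proof of the source's bounds under both of its definitions. A third choice of $w$ in (7) extends the rate to biased estimators that satisfy neither one. We ask only that $\theta^*$ have positive halfspace depth (Tukey, 1975). For depth $p$, Hayakawa et al. (2021) show that the convex hull of $3d/p$ samples is likely to contain the point. The bound below holds for every $m\ge2$ and uses the norm estimate from the perceptron convergence proof (Novikoff, 1962).

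**Theorem 3.** *Assume the Hessian Condition, that $m\ge2$, and that $\Pr[u^{\mathsf T}\Delta_1\le0]\ge p>0$ for every $u$. Then*

$$\mathbb E\|\hat\theta^{full}-\theta^*\|^2\le\frac{2\kappa\,\mathbb E\|\Delta_1\|^2}{p^2(m-1)n}.$$

*Proof.* Scan $i=1,\dots,m$, and accept $i$ if $\Delta_i$ has nonpositive inner product with the sum of the previously accepted vectors. Index $1$ is always accepted. Let $A$ be the accepted set, and let $w$ be the mean of the $\hat\theta_i$ over $A$. Accepting $i$ increases the squared norm of the running sum by at most $\|\Delta_i\|^2$, so

$$n\|w-\theta^*\|^2\le\sum_{k=1}^m\frac{\|\Delta_k\|^2}{|A|^2}.$$

Fix $k$. Given $\Delta_k$ and $\Delta_1,\dots,\Delta_{i-1}$, each $i\notin\{1,k\}$ is accepted with probability at least $p$. Thus, given $\Delta_k$, the size $|A|$ stochastically dominates $1+B$, where $B\sim\operatorname{Bin}(m-2,p)$. Therefore

$$\begin{aligned}\mathbb E\left[|A|^{-2}\mid\Delta_k\right]&\le\mathbb E\frac{2}{(B+1)(B+2)}\\&=\frac{2}{p^2m(m-1)}\sum_{j=2}^m\binom mjp^j(1-p)^{m-j}\le\frac{2}{p^2m(m-1)}.\end{aligned}$$

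Multiply by $\|\Delta_k\|^2$, take expectations, sum over $k$, and apply (7). □

For example, if $\Delta_1\sim\mathcal N(\mu,V)$, we may take $p=\Phi(-\|V^{-1/2}\mu\|)$, where $\Phi$ is the standard normal distribution function. For fixed $\mu$, $V$, and $\kappa$, the MSE of $\hat\theta^{full}$ is then $O(1/mn)$, while that of $\hat\theta^{ave}$ is at least $\|\mu\|^2/n$.

## 5. EXAMPLES

We show that the rate $O(1/mn)$ requires a condition on $n^{owa}$, and that bounded local errors cannot replace the SGT Condition.

### 5.1. A Small Second Round

Let $d=1$, $\mathbf x=1$, and $y\sim\mathcal N(\theta^*,1)$, with squared loss and $\lambda=0$. Almost surely $\hat\Theta=\mathbb R$, so $\hat\theta^{owa}$ is the mean response in $Z^{owa}$. Its MSE is exactly $1/(mn^{owa})$, however large $n$ is.

That example satisfies the Hessian Condition only in the recentered form given in the Appendix. The next one satisfies every hypothesis of Theorem 1. Let $\mathbf x=y=\theta^*=1$, with absolute loss, $r(\theta)=\max\{0,1-|\theta-1|\}$, and $\lambda=2mn^{owa}<n$. On $N$ points the objective is minimized at $1$ if $N>\lambda$, and at $0$ and $2$ if $N<\lambda$. Break this tie with a fair coin.

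Then $\hat\theta_i=\hat\theta^{full}=\theta^*$ and $\hat\theta^{owa}=\theta^*\pm1$. The hypotheses hold with $\kappa=1$ and $V=mn^{owa}$, neither of which depends on $n$. The MSE is $1=a^2\operatorname{tr}V$ for every $n>\lambda$, so the term $a$ cannot be removed from (6).

### 5.2. Bounded Local Errors

The source remarks that boundedness implies the SGT Condition. This is not true under either definition, and boundedness alone does not give (2).

Let $d=2$ and $m\ge2$, and let every data point be $\mathbf x=(0,1)$, $y=n^{-1/2}$. Use squared loss, $r(\theta)=\|\theta-(1,-y)\|^2$, and $\lambda=mn$. Then

$$\mathcal L(\theta)=mn\left[(\theta_1-1)^2+2\theta_2^2+2y^2\right].$$

The Hessian Condition holds at the minimizer $\theta^*=(1,0)$ with $\kappa=2$. Every local estimator equals $(1,-c)$ with $c=y\frac{m-1}{m+1}$, so $\|\Delta_i\|\le1$. Yet the squared distance from $\theta^*$ to $\hat\Theta$ is $c^2/(1+c^2)\ge1/(18n)$ for every $m$.

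## 6. CONCLUSION

Under the Hessian Condition, optimizing over the span of the local models loses at most a factor $\sqrt\kappa$ against any point of that span. Choosing the average as that point proves the OWA bounds in a few lines and sharpens them. Other choices handle biased local models. The cost of subsampling in the second round remains as a separate term, and it cannot be removed in general.

## References

A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155(3):1105–1123, 2012.

Anonymous. Optimal distributed learning with two rounds of communication. Manuscript, n.d.

S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *arXiv:2101.04250*, 2021.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

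M. Izbicki and C. R. Shelton. Distributed learning of non-convex linear models with one round of communication. In *ECML/PKDD*, 2019.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28(5):1302–1338, 2000.

C. Louart and S. Tan. Universal concentration for sums under arbitrary dependence. *arXiv:2601.03518*, 2026.

F. Lu, R. R. Curtin, E. Raff, F. Ferraro, and J. Holt. Optimizing the optimal weighted average: Efficient distributed sparse classification. *arXiv:2406.01753*, 2024.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

P. Tepavčević, D. Jakovetić, and M. Savić. One-shot distributed learning via weighted averaging with server-side information. *arXiv:2611.04700*, 2026.

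J. W. Tukey. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, volume 2, 1975.

Y. Zhang, M. J. Wainwright, and J. C. Duchi. Communication-efficient algorithms for statistical optimization. In *Advances in Neural Information Processing Systems*, 2012.

## Appendix: Two Variants of the Hypotheses

Neither variant is needed for the theorems above.

**Recentering the Hessian Condition.** The source's condition is restrictive: unless $\hat\theta^{full}=\theta^*$, it makes $\theta^*$ a local minimizer of the *empirical* objective. Suppose instead that it holds with the global minimizer $\hat\theta^{erm}$ of $\mathcal L$ in place of $\theta^*$, and that $\sqrt{mn}\,(\hat\theta^{erm}-\theta^*)$ is $V$-sub-Gaussian. Then (7) holds with center $\hat\theta^{erm}$, and so

$$\|\hat\theta^{full}-\theta^*\|\le\sqrt\kappa\,\|\hat\theta^{ave}-\theta^*\|+(1+\sqrt\kappa)\,\|\hat\theta^{erm}-\theta^*\|.$$

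The right side of (8) becomes a convex combination of three norms, and Theorem 1 follows with $b=(1+2\sqrt\kappa)/\sqrt{mn}$.

**Stating the SGT Condition for the weights.** Let $\hat W$ have columns $\hat\theta_i$, and write $\hat\theta^{owa}=\hat W\hat\alpha$ and $\hat\theta^{full}=\hat W\hat\alpha^{full}$. The information matrix for the weights is $J=\hat W^{\mathsf T}\mathcal I\hat W$. Suppose that, given $\hat W$, the vector

$$\xi=\sqrt{mn^{owa}}\,J^{1/2}(\hat\alpha-\hat\alpha^{full})\in\mathbb R^m$$

is $\sigma^2I$-sub-Gaussian. The polar decomposition $\mathcal I^{1/2}\hat W=UJ^{1/2}$ has $\|U\|\le1$ and gives $\Delta^{owa}=\mathcal I^{-1/2}U\xi$. Conditioning on $\hat W$ shows that $\Delta^{owa}$ is $V$-sub-Gaussian, so Theorem 1 applies.

In addition, Lemma 1 applied to $\xi$ gives $\mathbb E\|\Delta^{owa}\|^2\le m\|V\|$. By (8) and Minkowski's inequality,

$$\left(\mathbb E\|\hat\theta^{owa}-\theta^*\|^2\right)^{1/2}\le\sqrt{\frac{\|V\|}{n^{owa}}}+\sqrt{\frac{\kappa\operatorname{tr}V}{mn}} .$$

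Under this form of the hypothesis, the MSE is at most $4\kappa\operatorname{tr}V/(mn)$ as soon as $n^{owa}\ge mn\|V\|/\operatorname{tr}V$. For isotropic $V$ this threshold is $mn/d$.
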